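\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\minisec}[1]{\par\addvspace{\smallskipamount}\noindent\textbf{\sffamily #1}\enspace}
\newcommand{\pcase}[1]{\par\addvspace{\smallskipamount}\noindent\textsf{[\,#1\,]}\enspace}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\HDFOLS}{\mathsf{HDFOLS}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\cov}{\operatorname{cov}}

\title{First-Order Initial Specifications of Semicomputable\\ Data Types Need No Hidden Sorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

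\begin{document}
\maketitle

\begin{abstract}
  A data type is a many-sorted structure over a finite signature whose carriers are non-empty and generated by constants.
  It is semicomputable if its true ground atoms can be enumerated.
  Bergstra and Tucker showed that every semicomputable algebra of this kind has a finite initial specification with hidden sorts, and asked whether those sorts can be avoided.
  For equational axioms the answer is known to be negative.
  We prove that for first-order axioms it is positive: every semicomputable data type has an expansion by one relation that is the initial model of one \(\forall\exists\) sentence.
  The main ingredient is a finiteness theorem: a finitely generated, computably enumerable algebra of finite signature is finite if all its uniformly enumerable descending chains of relations stabilize.
  The specification theorem carries over to Kripke structures of hybrid-dynamic first-order logic, provided that all sorts are rigid, the worlds are generated by nominal operations, and the data are generated by rigid operations.
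  It does not hold for Horn clauses, even with hidden operations and relations.

  \smallskip\noindent\textbf{Keywords}\enspace Initial semantics, Hidden sort, Semicomputable algebra, Hybrid logic, Horn clause
\end{abstract}

\section{Introduction}

Initial semantics describes a system by finitely many axioms, with the convention that a basic fact holds only if the axioms force it.
G\u{a}in\u{a} and \c{T}u\c{t}u~\cite{GainaT19} developed this approach for reconfigurable systems.
In their hybrid-dynamic first-order logic, \(\HDFOLS\), the configurations of a system form an algebra, and every set of Horn clauses has an initial Kripke model.
This raises the converse question: which systems are initial models of finite specifications?

There is an obvious necessary condition.
The atomic facts of the system must be computably enumerable (c.e.); such a system is called \emph{semicomputable}.
For algebras generated by constants, Bergstra and Tucker~\cite{BergstraT87} proved that the condition is also sufficient, provided that the specification may introduce \emph{hidden sorts} in which to compute.
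They, and independently Goncharov, asked whether hidden symbols over the original sorts are enough (see~\cite{KhoussainovM14}).
The question is a natural one for \(\HDFOLS\), where the configurations have a single sort.
It amounts to asking whether a system can be specified without adding elements to it.

For equations, the answer is negative~\cite{Kasymov87,Khoussainov98}, even for groups~\cite{KhoussainovM14}.
The underlying obstacle is not confined to equations.
In the initial model of any finite first-order theory, the hidden relations are c.e.\ too.
Yet there are infinite, finitely generated, semicomputable groups in which no algorithm can list infinitely many distinct elements~\cite{MyasnikovO11}.
On such a group, no c.e.\ relation is the successor relation of a copy of \(\Nat\), so there seems to be no room for a computation.

We show that there is always room.
By a \emph{data type} we mean a structure over a finite signature whose carriers are non-empty and generated by constants.
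\begin{itemize}
\item A data type is semicomputable if and only if some expansion of it by \emph{one relation} is the initial model of \emph{one \(\forall\exists\) sentence} (Theorem~\ref{thm:main}).
  No sorts or operations are added.
\item The same holds for Kripke structures over finite \(\HDFOLS\)-signatures with rigid sorts, when the worlds and the data are generated by nominal and by rigid operations, respectively (Theorem~\ref{thm:kripke}).
\end{itemize}
Both results rest on a theorem of algebra (Theorem~\ref{thm:chain}): every infinite, finitely generated c.e.\ algebra of finite signature carries a uniformly c.e.\ descending chain of relations that does not stabilize.
Using such a chain and one negation, we define a copy of arithmetic on the algebra from a c.e.\ relation.
The copy need not be c.e., and this does not affect initiality, because it is given by formulas and is not part of the signature.
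The proof provides no bound on the arity of the hidden relation.
To delimit the result, we also show that the \(\forall\exists\) sentence cannot in general be replaced by finitely many Horn clauses (Theorem~\ref{thm:horn}).

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:chains} proves the theorem on descending chains, Section~\ref{sec:initiality} derives the specification theorems, and Section~\ref{sec:horn} treats Horn clauses.
Sections~\ref{sec:related} and~\ref{sec:conclusions} cover earlier work and open questions.

\section{Data types, Kripke structures and specifications}
\label{sec:prelim}

\minisec{Data types}
All signatures are finite.
First-order signatures are many-sorted and may contain operation and relation symbols.
Atoms include equations.
A \emph{data type} is a first-order structure with non-empty carriers in which every element is the value of a ground term.
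It is \emph{semicomputable} if the set of ground atoms true in it is c.e.
For example, a finitely generated, recursively presented group is a semicomputable data type once its generators are named by constants.

\minisec{Initial models}
A model of a set \(\Gamma\) of sentences is \emph{initial} if it has exactly one homomorphism into each model of \(\Gamma\).
The following fact is standard.

\begin{fact}
  \label{fact:initial}
  A ground atom holds in an initial model of\/ \(\Gamma\) if and only if\/ \(\Gamma\) entails it.
  A data type that satisfies \(\Gamma\) is an initial model of\/ \(\Gamma\) whenever \(\Gamma\) entails all its true ground atoms.
\end{fact}

\minisec{Kripke structures}
We consider the \(\HDFOLS\)-signatures of~\cite{GainaT19} that have a nominal constant and in which all data sorts are \emph{rigid}, meaning that their carriers are shared by all worlds.
Such a signature can be read as a first-order signature with an extra sort \(\star\) of worlds and three kinds of operation and relation symbols:
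\begin{enumerate}
\item \emph{nominal} symbols, which involve only the sort \(\star\);
\item \emph{rigid} symbols, which involve only data sorts;
\item \emph{flexible} symbols, which have one argument of sort \(\star\) and otherwise involve only data sorts.
\end{enumerate}
Under this reading, Kripke structures, their homomorphisms and their atomic sentences are just the first-order ones (cf.~\cite{DiaconescuM16}).
Since \(\HDFOLS\) has Boolean connectives and quantifiers over worlds and rigid sorts, every first-order sentence is an \(\HDFOLS\)-sentence.

\minisec{Horn clauses}
A \emph{first-order Horn clause} has the form \(\forall X\,(\rho_1\wedge\dots\wedge\rho_n\Rightarrow\rho)\), where \(n\ge0\) and \(\rho_1,\dots,\rho_n,\rho\) are atoms.
An \emph{action} \(\act\) is a regular expression over binary nominal relations, interpreted by composition, union and reflexive-transitive closure.
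The \emph{hybrid-dynamic Horn clauses} of~\cite{GainaT19} also admit premises \(\act(k_1,k_2)\) and the operators \emph{retrieve}, \emph{store}, \emph{next} and \emph{necessity}.
Once the current world is named by a universally quantified variable \(z\), the first three operators become substitutions, and necessity over \(\act\) becomes \(\forall z'\,(\act(z,z')\Rightarrow\cdots)\).
So these clauses are equivalent to first-order Horn clauses with action relations allowed among the premises.

\begin{lemma}[Elimination of actions]
  \label{lem:actions}
  Let \(B\) be an initial model of a finite set\/ \(\Gamma\) of first-order sentences and hybrid-dynamic Horn clauses.
  Then an expansion of \(B\) by finitely many relations is an initial model of a finite set\/ \(\Gamma'\) of first-order sentences.
  If\/ \(\Gamma\) consists of Horn clauses, so does \(\Gamma'\).
\end{lemma}
\begin{proof}
  Introduce a binary symbol \(r_\act\) for each subexpression \(\act\) of an action in \(\Gamma\), and use it in place of \(\act\) in the premises.
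  Add Horn clauses stating that \(r_\act\) contains, according to the form of \(\act\), the given nominal relation, or the composition, union or reflexive-transitive closure of the relations for its immediate subexpressions.
  Then \(B\) satisfies \(\Gamma'\) when \(r_\act\) is interpreted as \(\act\).
  In every model \(C\) of \(\Gamma'\), the relation \(r_\act\) contains \(\act\), so \(C\) satisfies \(\Gamma\).
  The unique homomorphism from \(B\) to the reduct of \(C\) preserves actions, and hence the relations \(r_\act\).
\end{proof}

\section{Descending chains}
\label{sec:chains}

\minisec{Spaces}
A \emph{space} is a non-empty set \(X\) with a surjection \(\nu\colon\Nat\to X\) such that the relation \(\nu(i)=\nu(j)\) is c.e.
We call \(i\) an \emph{index} of \(\nu(i)\).
A subset of \(X\) is \emph{c.e.} if the set of all indices of its elements is c.e., and \emph{decidable} if both it and its complement are c.e.
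A map between spaces is \emph{computable} if it is induced by a total computable function on indices.

Finite products, finite disjoint unions and non-empty c.e.\ subsets of spaces are spaces.
A computable map whose values lie in a c.e.\ subset is computable as a map into that subset, since a suitable index can be found by search.
A \emph{c.e.\ algebra} is a space with finitely many computable operations.

\minisec{Chains}
A \emph{chain} in a space is a uniformly c.e.\ sequence of subsets \(V_0\supseteq V_1\supseteq\cdots\).
It \emph{stabilizes} if it is eventually constant.

In the next two subsections, we fix a space \(A\) such that \emph{all chains in all finite powers of \(A\) stabilize}.
A space is \emph{tame} if it has a computable injection into a finite power of \(A\).
Chains in tame spaces stabilize, because their images do.
Finite products and non-empty c.e.\ subsets of tame spaces are tame.
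A tame algebra, semigroup or group is a c.e.\ one whose underlying space is tame.

\subsection{The level of spaces}

\begin{lemma}[Consequences of the chain condition]
  \label{lem:basic}
  Let \(X\) and \(Y\) be tame spaces.
  \begin{enumerate}
  \item\label{b:inter} The intersection of a uniformly c.e.\ sequence of subsets of \(X\) is c.e.
  \item\label{b:dark} No computable sequence \(x_0,x_1,\dots\) in \(X\) is injective.
  \item\label{b:maps} If \(f_0,f_1,\dots\) are uniformly computable maps \(X\to Y\), then the set of these maps, numbered by \(i\mapsto f_i\), is a tame space.
  \item\label{b:descent} Let \(f_0,f_1,\dots\) be uniformly computable maps \(X\to X\), and let \(Z\subseteq X\) be c.e.\ with \(f_n(Z)\subseteq Z\) for all \(n\).
    Given \(x_0\notin Z\), put \(x_{n+1}=f_n(x_n)\) if \(f_n(x_n)\notin Z\), and \(x_{n+1}=x_n\) otherwise.
    Then some element occurs infinitely often in the sequence \((x_n)\).
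  \end{enumerate}
\end{lemma}
\begin{proof}
  For~(\ref{b:inter}), the finite partial intersections form a chain.
  For~(\ref{b:dark}), so do the sets \(\{x_m\mid m\ge n\}\).

  For~(\ref{b:maps}), consider the following chain in \(X\times Y\times Y\):
  \[
    V_n=\{(x,f_i(x),f_j(x))\mid x\in X,\ f_i \text{ and } f_j \text{ agree on } \nu(0),\dots,\nu(n)\}.
  \]
  Every triple in its intersection has equal second and third entries.
  The intersection is \(V_n\) for some \(n\), so two maps that agree on \(\nu(0),\dots,\nu(n)\) are equal.
  Thus equality of the maps is c.e., and evaluation at these points is a computable injection into \(Y^{n+1}\).

  For~(\ref{b:descent}), the sets \(Y_n=Z\cup\{x_n\}\) are uniformly c.e., because
  \[
    Y_{n+1}=Z\cup f_n(Y_n)\cup\{y\in Y_n\mid f_n(y)\in Z\}.
  \]
  Hence the sets \(Z\cup\{x_m\mid m\ge n\}\) form a chain.
  If it is constant from \(n\) onwards, then \(x_n\) occurs infinitely often.
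\end{proof}

\minisec{Components}
For elements of a space, write \(x\sim y\) if every decidable subset contains both or neither.
The classes of \(\sim\) are the \emph{components} of the space, and a space with one component is \emph{connected}.
Computable maps preserve \(\sim\).
By changing one coordinate at a time, we see that \(\sim\) on a product is determined coordinatewise.
In particular, it is a congruence for all computable operations.

If a space has finitely many components, then each of them is a finite intersection of decidable sets, and is therefore decidable.
It is then also connected, since its decidable subsets are decidable in the whole space.

\minisec{Translations}
A \emph{basic translation} of an algebra is a map obtained from an operation by fixing all arguments but one.
A \emph{translation} is a composition of zero or more basic translations.
Recall that the congruence generated by a set of pairs is the equivalence generated by the images of those pairs under translations.
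This holds for many-sorted algebras as well.

\begin{lemma}[Finitely many components]
  \label{lem:components}
  A finitely generated tame algebra \(B\) has finitely many components.
\end{lemma}
\begin{proof}
  Name the generators by constants, and let \(\theta_n\) be the intersection of all congruences on \(B\) with at most \(n\) classes.
  There are finitely many such congruences, so \(\theta_n\) has finite index.
  The values of ground terms \(t,t'\) are related by \(\theta_n\) exactly when, for every algebra \(C\) with at most \(n\) elements, either \(t=t'\) holds in \(C\) or some ground equation true in \(B\) fails in \(C\).
  This condition is c.e., uniformly in \(n\).
  So \((\theta_n)\) is a chain, and \(B\) has a least congruence \(\theta\) of finite index.

  Let \(D\subseteq B\) be decidable.
  Write \(x\equiv y\) if \(f(x)\in D\Leftrightarrow f(y)\in D\) for all translations \(f\).
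  This is a congruence with c.e.\ complement.
  If it had infinitely many classes, we could repeatedly search for an element inequivalent to all those found so far, contradicting Lemma~\ref{lem:basic}(\ref{b:dark}).
  Hence \(\theta\subseteq{\equiv}\), and \(D\) is a union of \(\theta\)-classes.
  As \(D\) was arbitrary, \(\theta\subseteq{\sim}\).
\end{proof}

\subsection{The level of semigroups and groups}

By Lemma~\ref{lem:basic}(\ref{b:dark}), an element \(x\) of a tame semigroup has only finitely many distinct powers.
Exactly one of them is idempotent; we denote it by \(x^\omega\).
The map \(x\mapsto x^\omega\) is computable, by searching for \(m\ge1\) with \(x^m=x^{2m}\).
In a tame group, all elements have finite order.
For a semigroup \(S\), we write \(S^{[n]}\) for the set of products of \(n\) elements of \(S\).

\begin{proposition}[Connected semigroups]
  \label{prop:semigroup}
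  Let \(S\) be a connected tame semigroup.
  \begin{enumerate}
  \item For every non-empty c.e.\ two-sided ideal \(I\) of \(S\), there is \(n\) such that \(S^{[n]}\subseteq I\).
  \item For every idempotent \(e\in S\), the monoid \(eSe\) is a connected tame group.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let \(s_0,s_1,\dots\) be a computable sequence in which each element of \(S\) occurs infinitely often.

  \pcase{\(I\) contains all idempotents}
  Suppose that \(x_0\notin I\) is idempotent.
  Apply Lemma~\ref{lem:basic}(\ref{b:descent}) with \(Z=I\) and \(f_i(x)=(xs_ix)^\omega\).
  The resulting idempotents satisfy \(x_{i+1}=x_ix_{i+1}x_i\), so they descend in the usual partial order on idempotents.
  One of them, \(e\notin I\), occurs infinitely often, and therefore the sequence is eventually equal to \(e\).
  It follows that each \(s\in S\) satisfies exactly one of the c.e.\ conditions
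  \[
    (ese)^\omega\in I \qquad\text{and}\qquad (ese)^\omega=e.
  \]
  The first holds for \(s\in I\) and the second for \(s=e\).
  This contradicts the connectedness of \(S\).

  \pcase{\(I\) contains all long products}
  The chain \((S^{[n]})_{n\ge1}\) stabilizes, so \(S^{[n]}=S^{[n+1]}\) for some \(n\).
  The set \(Z=\{x\mid xS^{[n]}\subseteq I\}\) is c.e.\ by Lemma~\ref{lem:basic}(\ref{b:inter}).
  It contains \(I\), and by the choice of \(n\) we have \(x\in Z\) if and only if \(xS\subseteq Z\).

  Suppose that \(x_0\notin Z\), and apply Lemma~\ref{lem:basic}(\ref{b:descent}) with \(f_i(x)=xs_i\).
  Every \(x\notin Z\) has a multiple \(xs\notin Z\), so infinitely many of the multiplications are carried out.
  An element \(x\notin Z\) that occurs infinitely often thus satisfies \(x=xs\) for some \(s\in S\).
  But then \(x=xs^\omega\in I\), a contradiction.
  Hence \(Z=S\), that is, \(S^{[n+1]}\subseteq I\).

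  \pcase{\(eSe\) is a group}
  Let \(f\in eSe\).
  The ideal \(SfS\) contains \(e\), so \(e=xfy\) for some \(x,y\), which we may take in \(eSe\).
  Choose \(m\) with \(x^m=x^\omega\).
  From \(x^m(fy)^m=e\) we get \(x^m=x^{2m}(fy)^m=e\), so \(x\) is invertible in \(eSe\).
  By symmetry so is \(y\), and hence so is \(f\).
  Inverses can be computed by search, and \(eSe\) is connected because it is a computable image of \(S\).
\end{proof}

We now apply this result to a semigroup of commutator-like maps on a group.

\begin{proposition}[Connected groups]
  \label{prop:group}
  Let \(G\) be a connected tame group, \(\Lambda\) a space with finitely many components, and \((\lambda,x)\mapsto\varphi_\lambda(x)\) a computable map \(\Lambda\times G\to G\) with \(\varphi_\lambda(1)=1\) for all \(\lambda\).
  If \(G\) is generated by \(\{\varphi_\lambda(g)\mid\lambda\in\Lambda,\ g\in P\}\) for some finite \(P\subseteq G\), then \(G\) is trivial.
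\end{proposition}
\begin{proof}
  For \(j\colon G\to G\) and \(c\in G\), define \((\partial_cj)(x)=j(xc)\,j(c)^{-1}\).
  A direct computation gives
  \begin{equation}
    \label{eq:chainrule}
    \partial_c(j\circ j')=(\partial_{j'(c)}j)\circ(\partial_cj').
  \end{equation}
  Let \(J\) be the least set of maps that is closed under composition and under all \(\partial_c\), and contains
  \[
    x\mapsto xcx^{-1}c^{-1}\quad(c\in G)
    \qquad\text{and}\qquad
    x\mapsto\varphi_\lambda(x)\,\varphi_\mu(x)^{-1}\quad(\lambda\sim\mu).
  \]
  Since \(\sim\) is decidable on \(\Lambda\), the expressions that describe members of \(J\) can be listed effectively.
  With this numbering, \(J\) is a tame semigroup by Lemma~\ref{lem:basic}(\ref{b:maps}).
  All its members fix \(1\), so the constant map \(o\) with value \(1\) is a zero of \(J\).

  Each generator of \(J\) depends computably on a parameter, \(c\) or \(\mu\), that ranges over a connected space, and it equals \(o\) when \(c=1\) or \(\mu=\lambda\).
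  So the generators lie in the component of \(o\).
  Composition and the \(\partial_c\) are computable operations on \(J\), with \(o\circ o=\partial_co=o\).
  Therefore \(J\) is connected, and Proposition~\ref{prop:semigroup} gives \(J^{[n]}=\{o\}\) for some \(n\).

  Put \(N_0=\{1\}\) and \(N_m=\{x\mid j(x)=1\text{ for all }j\in J^{[m]}\}\) for \(m\ge1\).
  These sets are c.e.\ by Lemma~\ref{lem:basic}(\ref{b:inter}).
  By~\eqref{eq:chainrule}, \(J^{[m]}\) is closed under the \(\partial_c\).
  As \(j(xc)=(\partial_cj)(x)\,j(c)\), the set \(N_m\) is closed under products, and since all elements have finite order, it is a subgroup.

  We know that \(N_n=G\).
  Suppose that \(N_{m+1}=G\), so that all values of members of \(J\) lie in \(N_m\).
  Then \(N_m\) contains all commutators, so it is normal and \(G/N_m\) is abelian.
  Moreover, the coset of \(\varphi_\lambda(g)\) depends only on \(g\) and on the component of \(\lambda\).
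  Thus \(G/N_m\) is a finitely generated abelian torsion group, and is finite.
  Its cosets are c.e., so \(N_m\) is decidable, and connectedness gives \(N_m=G\).
  By downward induction, \(N_0=G\).
\end{proof}

\subsection{The level of algebras}

For an arbitrary algebra, the idea is that long terms can be shortened modulo certain connected groups of translations, and that these groups are trivial.

\begin{theorem}[Descending chains]
  \label{thm:chain}
  If \(A\) is an infinite, finitely generated c.e.\ algebra, then some finite power of \(A\) has a chain that does not stabilize.
\end{theorem}
\begin{proof}
  Let \(A\) be a finitely generated c.e.\ algebra such that all chains in its finite powers stabilize.
  We name its generators by constants and show that \(A\) is finite.

  \pcase{The groups}
  Let \(T\) be the monoid of translations of \(A\), numbered by the expressions that describe them.
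  It is tame by Lemma~\ref{lem:basic}(\ref{b:maps}).
  By Lemma~\ref{lem:components}, some finite set \(A_0\) meets every component of \(A\).
  The basic translations with parameters in \(A_0\) generate a finitely generated submonoid \(T_0\), which has finitely many components by the same lemma.
  A translation depends computably on its parameters, so every element of \(T\) is \(\sim\)-related to an element of \(T_0\).
  Hence the monoid \(T/{\sim}\) is finite.

  Each idempotent of \(T/{\sim}\) is a connected tame subsemigroup of \(T\).
  Choose an idempotent of \(T\) in each of these subsemigroups.
  Let \(E\) be the finite set of chosen idempotents, and let \(S_e\) be the component of \(e\in E\).
  By Proposition~\ref{prop:semigroup}, each \(G_e=eS_ee\) is a connected tame group, and there is \(n\ge1\) such that
  \begin{equation}
    \label{eq:ideal}
    S_e^{[n]}\subseteq S_e\,e\,S_e\qquad\text{for all } e\in E.
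  \end{equation}

  \pcase{A congruence of finite index}
  Form a two-sorted algebra \(B\) with carriers \(A\) and \(T\).
  Its operations are those of \(A\), the identity and composition of \(T\), application \(T\times A\to A\), and the maps
  \[
    \sigma_i\colon A^{r-1}\to T,\qquad \sigma_i(a_1,\dots,a_{r-1})=\sigma(a_1,\dots,a_{i-1},\,\cdot\,,a_i,\dots,a_{r-1}),
  \]
  for each \(r\)-ary operation \(\sigma\) of \(A\) and \(1\le i\le r\).
  These operations are computable, and \(B\) is generated by its constants.
  Let \(\tau\) be the congruence on \(B\) generated by the pairs \((g,e)\) with \(e\in E\) and \(g\in G_e\).
  Since \(g\sim e\), we have \(\tau\subseteq{\sim}\).

  Given \(b_1,\dots,b_\ell\in T\), colour each pair \(0\le i<j\le\ell\) by the component of \(b_{i+1}\cdots b_j\).
  By Ramsey's theorem, we can fix \(\ell\) so that there is always a monochromatic set of size \(2n+2\).
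  Its colour is idempotent, say \(S_e\).
  Thus \(b_1\cdots b_\ell\) has consecutive non-empty segments with products \(x,f,y\), where \(x,y\in S_e^{[n]}\) and \(f\in S_e\).
  By~\eqref{eq:ideal}, write \(x=x'ex''\) and \(y=y'ey''\) with all factors in \(S_e\).
  Then
  \[
    xfy=x'(ex''fy'e)y''\ \mathrel{\tau}\ x'ey''\ \mathrel{\tau}\ x'(ex''y'e)y''=xy.
  \]
  So every product of \(\ell\) translations has a non-empty segment whose deletion preserves its \(\tau\)-class.

  A ground term of \(A\) with \(\ell\) non-constant symbols on one branch has the form \(b_1\cdots b_\ell(t)\), where the \(b_i\) are basic translations.
  It can therefore be replaced by a smaller term in the same \(\tau\)-class.
  Only finitely many terms have no such branch, so \(\tau\) has finitely many classes on \(A\).
  Every class on \(T\) contains a product of fewer than \(\ell\) basic translations whose parameters come from a fixed set of representatives of the classes on \(A\).
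  So \(\tau\) has finitely many classes on \(T\) as well.

  \pcase{Generators for the groups}
  The congruence \(\tau\) is generated by the finitely many pairs that record the operation tables of \(B/\tau\) on a set of representatives.
  Hence it is already generated by a finite set \(P\) of its defining pairs \((g,e)\).

  By induction on their length, the translations of \(B\) from sort \(T\) to sort \(A\) have the form \(x\mapsto(kx)(a)\), and those from \(T\) to \(T\) have one of the forms
  \[
    x\mapsto f\,x\,h
    \qquad\text{or}\qquad
    x\mapsto f\;\sigma_i(a_1,\dots,(kx)(a),\dots,a_{r-1})\;h,
  \]
  with \(f,h,k\in T\) and the other parameters in \(A\).
  For the induction step, note that \(z\mapsto(f\,\sigma_i(\dots,z,\dots)\,h)(a')\) is a translation of \(A\).
  The translations from \(T\) to \(T\) are thus the members \(F_\mu\) of a computable family whose parameter \(\mu\) ranges over a finite disjoint union \(\Lambda_0\) of products of \(A\) and \(T\).
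  The space \(\Lambda=\Lambda_0\times E\) has finitely many components.

  Let \(G=\prod_{e\in E}G_e\), a connected tame group, and regard each \(G_e\) as a subgroup of \(G\).
  Let \((\mu,d)\in\Lambda\), and let \(x\in G\) have \(d\)-coordinate \(x_d\).
  If \(F_\mu(d)\in S_e\) for some \(e\in E\), then \(F_\mu(x_d)\in S_e\) too, because \(x_d\sim d\).
  In that case, put
  \[
    \varphi_{\mu,d}(x)=\bigl(e\,F_\mu(x_d)\,e\bigr)\bigl(e\,F_\mu(d)\,e\bigr)^{-1}\in G_e.
  \]
  Otherwise, put \(\varphi_{\mu,d}(x)=1\).
  The components of \(T\) are decidable, so \(\varphi\) is computable, and clearly \(\varphi_{\mu,d}(1)=1\).

  Let \(g\in G_e\).
  Since \(g\mathrel{\tau}e\), there is a sequence \(g=m_0,m_1,\dots,m_q=e\) in \(T\) in which each \(\{m_i,m_{i+1}\}\) has the form \(\{F_\mu(g'),F_\mu(d)\}\) with \((g',d)\in P\).
  All the \(m_i\) lie in \(S_e\), because \(\tau\subseteq{\sim}\).
  In \(G_e\) we have
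  \[
    g=\prod_{i=0}^{q-1}(em_ie)(em_{i+1}e)^{-1},
  \]
  and each factor has the form \(\varphi_{\mu,d}(g')^{\pm1}\) with \((g',d)\in P\).

  Proposition~\ref{prop:group} now shows that \(G\) is trivial.
  So \(\tau\) is equality, and since it has finite index, \(A\) is finite.
\end{proof}

The theorem extends to many-sorted algebras.
Take the disjoint union of the carriers, and let each operation return its first argument on ill-sorted input.
A power of this union splits into finitely many products of carriers, and a chain that does not stabilize has a restriction to one of them that does not stabilize.

\section{Initiality}
\label{sec:initiality}

A c.e.\ relation can certify that an element has a small index.
A descending chain supplies a bound in the opposite direction.
Together, the two bounds let us certify that a computable approximation has settled.
Recall that a set of numbers is \(\Delta^0_2\) if it is computable from the halting problem or, equivalently, if its characteristic function is the pointwise limit of a computable approximation~\cite{Soare87}.

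\begin{proposition}[Existential definability]
  \label{prop:definable}
  Let \(X,Y,Z\) be spaces such that \(X\) has a chain that does not stabilize and \(Y\) is infinite.
  For every \(D\subseteq Z\) whose set of indices is \(\Delta^0_2\), there are c.e.\ relations \(U\subseteq X\times Y\) and \(R\subseteq X\times Y\times Z\) such that
  \[
    z\in D\quad\text{if and only if}\quad\exists x\,\exists y\,\bigl(\neg U(x,y)\wedge R(x,y,z)\bigr).
  \]
\end{proposition}
\begin{proof}
  Let \((V_n)\) be the chain.
  Let \(D_s(i)\in\{0,1\}\) be computable and convergent as \(s\to\infty\), with limit \(1\) exactly when \(i\) is an index of an element of \(D\).
  Say that \((x,y)\) \emph{sees} \((n,s)\) if \(x\in V_n\) and \(y\) has an index at most \(s\).
  This condition is c.e., and so are the following relations:
  \begin{itemize}
  \item \(U(x,y)\) holds if \((x,y)\) sees some \((n,s)\) such that \(D_s(i)\ne D_{s+1}(i)\) for some \(i\le n\);
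  \item \(R(x,y,z)\) holds if \((x,y)\) sees some \((n,s)\) such that \(D_s(i)=1\) for some index \(i\le n\) of \(z\).
  \end{itemize}
  Suppose that \(U(x,y)\) fails and that \(n,s,i\) witness \(R(x,y,z)\).
  Then \((x,y)\) sees \((n,s')\) for all \(s'\ge s\), so \(D_{s'}(i)=1\) for all \(s'\ge s\).
  Hence \(z\in D\).

  Conversely, let \(z\in D\) have index \(i\).
  Choose \(r\ge i\) and \(x\in V_r\setminus V_{r+1}\).
  Choose \(s_0\) such that \(D_s(0),\dots,D_s(r)\) are constant for \(s\ge s_0\), and choose \(y\in Y\) with no index at most \(s_0\).
  The pair \((x,y)\) sees only pairs \((n,s)\) with \(n\le r\) and \(s>s_0\), so \(U(x,y)\) fails.
  It sees \((r,s)\) for all large \(s\), so \(R(x,y,z)\) holds.
\end{proof}

We also use the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Matiyasevich93}: every c.e.\ relation on \(\Nat\) is a projection of the solution set of an equation between two polynomials with coefficients in \(\Nat\).
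By naming intermediate values, such a relation is defined by an existentially quantified conjunction of atoms over the graphs of zero, successor, addition and multiplication.
We call this a \emph{Diophantine definition}.
Homomorphisms preserve formulas of this form.

\begin{theorem}[Initial specification of data types]
  \label{thm:main}
  For every data type \(A\), the following are equivalent:
  \begin{enumerate}
  \item\label{m:semi} \(A\) is semicomputable.
  \item\label{m:one} Some expansion of \(A\) by one relation is an initial model of a single \(\forall\exists\) sentence.
  \item\label{m:any} \(A\) is a reduct of an initial model of a finite set of first-order sentences, possibly with hidden sorts, operations and relations.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly (\ref{m:one}) implies (\ref{m:any}).
  By Fact~\ref{fact:initial} and the completeness of first-order logic, (\ref{m:any}) implies (\ref{m:semi}).
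  We assume (\ref{m:semi}) and prove (\ref{m:one}).
  If all carriers are finite, we choose a ground term for each element, take the conjunction of the atoms that record the tables of \(A\), and let the new relation be empty.
  So assume that some carrier \(Y\) is infinite.

  \pcase{The hidden relation}
  An effective list \(t_0,t_1,\dots\) of the ground terms makes every carrier a space and every operation computable.
  By Theorem~\ref{thm:chain}, some product \(X\) of carriers has a chain that does not stabilize.

  Let \(\underline0,\underline1,\dots\) be the elements of \(Y\), without repetitions, in the order in which they first occur as values of the \(t_n\).
  Let \(\Zero,\Succ,\Add,\Mul\) be the relations on \(Y\) that correspond, under \(n\mapsto\underline n\), to the graphs of zero, successor, addition and multiplication.
  For each sort \(s\), put
  \[
    \Val_s=\{(\underline n,a)\mid t_n\text{ has sort }s\text{ and value }a\}.
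  \]
  Equality in \(A\) is computable from the halting problem, so all these relations have \(\Delta^0_2\) sets of indices.
  The same is true of their Cartesian product \(D\).

  Take \(U\) and \(R\) for \(D\) as in Proposition~\ref{prop:definable}.
  Choose ground terms \(k_0,k_1\) with distinct values in \(Y\), and define a c.e.\ relation \(H\) by
  \[
    H(v,x,y,z)\quad\text{if and only if}\quad\bigl(v=k_0\wedge U(x,y)\bigr)\vee\bigl(v=k_1\wedge R(x,y,z)\bigr),
  \]
  where \(x\) and \(z\) are tuples.
  In the expansion \((A,H)\), the relation \(D\) is defined by the formula
  \[
    \exists x\,\exists y\,\bigl(\neg H(k_0,x,y,z)\wedge H(k_1,x,y,z)\bigr).
  \]
  All factors of \(D\) are non-empty, so each is a projection of \(D\) and has an existential definition.
  From now on, \(\Zero,\Succ,\Add,\Mul\) and \(\Val_s\) abbreviate these existential formulas.

  \pcase{The axioms}
  For each operation symbol \(\sigma\), including constants, let \(\delta_\sigma\) be a Diophantine definition of
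  \[
    \{(n_1,\dots,n_r,n)\mid t_n\text{ is the term }\sigma(t_{n_1},\dots,t_{n_r})\}.
  \]
  Let \(\pi\) range over the relation symbols of \(A\), the equality symbols of all sorts, and \(H\).
  Since \((A,H)\) is semicomputable, there is a Diophantine definition \(\delta_\pi\) of
  \[
    \{(n_1,\dots,n_r)\mid \pi(t_{n_1},\dots,t_{n_r})\text{ is a well-sorted atom true in }(A,H)\}.
  \]
  There is no circularity here, because \(H\) was fixed before these definitions were chosen.
  Write them using \(\Zero,\Succ,\Add,\Mul\), and take the universal closures of
  \begin{gather}
    \exists u\,\Zero(u),\qquad\qquad\exists v\,\Succ(u,v),\label{ax:exist}\\
    \Zero(v)\Rightarrow\Add(u,v,u)\wedge\Mul(u,v,v),\label{ax:zero}\\
    \Add(u,v,w)\wedge\Succ(v,v')\wedge\Succ(w,w')\Rightarrow\Add(u,v',w'),\\
    \Mul(u,v,w)\wedge\Succ(v,v')\wedge\Add(w,u,w')\Rightarrow\Mul(u,v',w'),\label{ax:mul}\\
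    \delta_\sigma(u_1,\dots,u_r,u)\wedge\textstyle\bigwedge_i\Val_{s_i}(u_i,x_i)\Rightarrow\Val_s(u,\sigma(x_1,\dots,x_r)),\label{ax:val}\\
    \delta_\pi(u_1,\dots,u_r)\wedge\textstyle\bigwedge_i\Val_{s_i}(u_i,x_i)\Rightarrow\pi(x_1,\dots,x_r),\label{ax:diag}
  \end{gather}
  for all \(\sigma\colon s_1\dots s_r\to s\) and all \(\pi\) of arity \(s_1\dots s_r\).
  All premises and conclusions are equivalent to existential formulas.
  So the conjunction of these finitely many axioms is equivalent to a \(\forall\exists\) sentence \(\gamma\), and \((A,H)\) satisfies \(\gamma\) by construction.

  \pcase{Initiality}
  Let \(B\) be any model of \(\gamma\).
  By~\eqref{ax:exist}, there are \(b_0,b_1,\dots\) in \(B\) with \(\Zero(b_0)\) and \(\Succ(b_n,b_{n+1})\) for all \(n\).
  By \eqref{ax:zero}--\eqref{ax:mul} and induction on \(n\), we obtain \(\Add(b_m,b_n,b_{m+n})\) and then \(\Mul(b_m,b_n,b_{mn})\) for all \(m,n\).
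  Hence the map \(n\mapsto b_n\) preserves Diophantine definitions.
  By~\eqref{ax:val} and induction on terms, \(B\) satisfies \(\Val_s(b_n,t_n)\) whenever \(t_n\) has sort \(s\).
  By~\eqref{ax:diag}, it satisfies every ground atom true in \((A,H)\).
  Fact~\ref{fact:initial} completes the proof.
\end{proof}

The hidden relation cannot be dropped.
Consider \(\Nat\) with zero, successor and a predicate for the powers of two.
By the usual Ehrenfeucht--Fra\"{\i}ss\'e argument, a first-order sentence true in this structure remains true when a sufficiently long gap between consecutive powers is lengthened by one.
That change falsifies a ground atom, so the structure is not an initial model of the sentence.

To apply the theorem in \(\HDFOLS\), we must take into account that a relation symbol of that logic cannot take several worlds together with data as arguments.

\begin{theorem}[Initial specification of Kripke structures]
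  \label{thm:kripke}
  Let \(K\) be a Kripke structure with non-empty carriers over a finite \(\HDFOLS\)-signature in which all data sorts are rigid.
  Assume that every world is the value of a ground nominal term, and that every data element is the value of a ground term built from rigid operations.
  Then the following are equivalent:
  \begin{enumerate}
  \item \(K\) is semicomputable.
  \item Some expansion of \(K\) by one nominal or flexible relation is an initial model of a single \(\forall\exists\) sentence without actions.
  \item \(K\) is a reduct of an initial model of a finite set of first-order sentences and hybrid-dynamic Horn clauses, possibly with hidden rigid sorts, operations and relations.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly (2) implies (3), and (3) implies (1) by Lemma~\ref{lem:actions} and Theorem~\ref{thm:main}.
  To see that (1) implies (2), we follow the proof of Theorem~\ref{thm:main} and control the arity of \(H\).
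  The case in which all carriers are finite is unchanged.

  \pcase{Some data carrier is infinite}
  Let \(Y\) be such a carrier.
  The data form a finitely generated algebra under the rigid operations, so Theorem~\ref{thm:chain} lets us choose \(X\) as a product of data carriers.
  Then \(H\) has exactly one argument of sort \(\star\), contributed by \(\Val_\star\).
  It is a flexible relation.

  \pcase{Only the set of worlds is infinite}
  Let \(Y\) be the set of worlds.
  Theorem~\ref{thm:chain}, applied to the nominal operations, lets us choose \(X\) as a power of \(Y\).
  For each data sort \(s\), replace the factor \(\Val_s\) of \(D\) by the finitely many non-empty sets \(\Val_{s,a}=\{u\mid\Val_s(u,a)\}\), one for each element \(a\) of sort \(s\).
  Then \(\Val_s(u,x)\) has the existential definition \(\bigvee_a(\Val_{s,a}(u)\wedge x=k_a)\), where \(k_a\) is a ground term with value \(a\).
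  All arguments of \(H\) now have sort \(\star\), so it is a nominal relation.
\end{proof}

\section{Horn clauses}
\label{sec:horn}

The sentence constructed above is not a conjunction of Horn clauses, and we show that this is unavoidable.
Let \(\Sigma\) have one sort, constants \(0\) and \(c\), unary operations \(s\) and \(p\), and a binary operation \(g\).
We build a \(\Sigma\)-algebra in layers, each of which defeats one possible specification.

\minisec{Candidates}
A \emph{candidate} consists of a finite set \(\Gamma\) of first-order Horn clauses over a one-sorted extension of \(\Sigma\) and, for each new operation symbol, a program for a partial operation on ground \(\Sigma\)-terms.
We treat equality in \(\Gamma\) as a relation symbol \(\approx\), and add the clauses stating that \(\approx\) is an equivalence compatible with all operations and relations.

Fix an effective list of the candidates.
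The following parameters belong to the \(n\)th candidate; we omit \(n\) from the notation.
Let \(k\ge2\) bound the number of subterm occurrences in each of its clauses.
Choose \(h\) such that \(m=2^h\) exceeds \(k(h+1)^k\).
A further number \(w\) is chosen in Lemma~\ref{lem:key}.

\minisec{Layers}
Put \(D_0=\{c\}\).
For \(d\in D_n\) and words \(u\) over \(\{1,\dots,w\}\) of length \(1,2,4,\dots,m\), define terms \(d[u]\) by
\[
  d[i]=s^i(d),\qquad d[uv]=g(d[u],d[v])\quad\text{when }|u|=|v|.
\]
\emph{Layer \(n\)} consists of these terms and the terms \(p(d)\) with \(d\in D_n\).
Put \(D_{n+1}=\{d[u]\mid d\in D_n,\ |u|=m\}\).
A term \(d[u]\) determines both \(d\) and \(u\), the layers are disjoint, and their union with \(\{c\}\) is closed under subterms.
Every term in a layer beyond \(n\) has a subterm in \(D_{n+1}\).

\minisec{The finite test}
Let \(F\) consist of \(0\), \(c\) and layers \(0,\dots,n\).
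Suppose that the programs of the \(n\)th candidate halt on all arguments from \(F\).
Make \(F\) an algebra by applying each operation to terms, formally or by its program, and replacing any result outside \(F\) by \(0\).
When a replaced result belongs to a later layer, choose a subterm of it in \(D_{n+1}\) and call this the \emph{exit} of that application.

An \emph{instance} is a clause together with an assignment of its variables in \(F\).
It \emph{uses} the values in \(F\) of all subterms of the clause, and the exits met in evaluating them: at most \(2k\) terms in all.
The \emph{derivable} atoms form the least set of atoms with arguments in \(F\) that is closed under the instances.
List them so that each atom \(\alpha\) is the conclusion of a chosen instance \(\iota(\alpha)\) whose premises occur earlier.
The quotient of \(F\) by the derivable relation \(\approx\), with the other derivable relations, is a model of \(\Gamma\).

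\minisec{Keys}
A \emph{lock term} is a term \(d[u]\) of layer \(n\) with \(|u|\ge2\).
A \emph{key} is a word \(\kappa\) of \(m\) distinct letters from \(\{1,\dots,w\}\).
A \emph{block} is an interval \(\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,m\}\) with \(j\ge1\).
It \emph{spells} the lock term \(d[u]\) if \(\kappa\) reads \(u\) on that block.

For an atom or an instance, let \(\cov\) denote the union of the blocks that spell its arguments or the terms it uses, respectively.
For a set \(I\) of positions, let \(\alpha|_I\) be obtained from the atom \(\alpha\) by replacing with \(0\) every argument that is a lock term not spelled by a block inside \(I\).
Write \(\overline\alpha\) for \(\alpha|_{\{1,\dots,m\}}\).
If \(\alpha\) is derivable, let \(\alpha^*\) be the first derivable atom \(\beta\) with \(\overline\beta=\overline\alpha\).

\begin{lemma}[Choice of a key]
  \label{lem:key}
  From \(\Gamma\) and the earlier layers one can compute \(w\) such that, whatever results the programs return, some key satisfies
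  \begin{equation}
    \label{eq:key}
    |\cov(\iota(\alpha^*))\setminus\cov(\alpha)|\le k\qquad\text{for all derivable atoms }\alpha.
  \end{equation}
\end{lemma}
\begin{proof}
  We give a short description of any key for which~\eqref{eq:key} fails at some \(\alpha\).
  Its first part records the relation symbol of \(\overline\alpha\), its non-lock arguments, and the term \(d\) and the block of each of its lock arguments \(d[u]\).
  Since \(F\) has \(O(w)\) non-lock terms, there are \(O(w^k)\) possibilities.
  Together with the letters of the key on \(\cov(\alpha)\), this determines \(\overline\alpha\).

  The second part is a sequence of \emph{hints}.
  Start with the set \(I=\cov(\alpha)\) of known positions, and find the first derivable \(\beta\) with \(\beta|_I=\overline\alpha\).
  This requires only the letters on \(I\), and \(\alpha^*\) always satisfies the condition.
  If \(\beta\ne\alpha^*\), then \(\beta\) precedes \(\alpha^*\), so \(\overline\beta\ne\beta|_I\).
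  Some argument of \(\beta\) is therefore spelled by a block not contained in \(I\).
  A hint gives the number of that argument and the block.
  We read the letters of the block from the argument, add the block to \(I\), and repeat.
  After at most \(m\) hints we reach \(\alpha^*\), and record that we have done so.
  At most \(2k\) further hints, referring to the terms used by \(\iota(\alpha^*)\), reveal the letters on \(\cov(\iota(\alpha^*))\).
  The number of possible sequences of hints is bounded independently of \(w\).

  The hints reveal at least \(k+1\) letters outside \(\cov(\alpha)\), at positions determined by the first two parts.
  The third part lists all the other letters, so it has at most \(w^{m-k-1}\) possibilities.
  Thus \(O(w^{m-1})\) keys fail~\eqref{eq:key}, with a constant computable from \(\Gamma\) and the earlier layers.
  There are \(w(w-1)\cdots(w-m+1)\) keys, so it suffices to take \(w\) large.
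\end{proof}

\begin{theorem}[Horn clauses are not enough]
  \label{thm:horn}
  There is a semicomputable data type \(W\) over \(\Sigma\) such that no expansion of \(W\) by finitely many operations and relations is an initial model of a finite set of Horn clauses.
  This holds for first-order Horn clauses and, with \(W\) as the algebra of worlds and no data sorts, for hybrid-dynamic Horn clauses.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:actions}, it suffices to treat first-order clauses.
  For each \(n\) in parallel, wait until the programs of the \(n\)th candidate halt on \(F\), and then act once.
  \begin{enumerate}
  \item If \(p(d)\approx0\) is not derivable for some \(d\in D_n\), \emph{kill} all terms \(p(d)\) with \(d\in D_n\).
  \item Otherwise, find a key \(\kappa\) satisfying~\eqref{eq:key}, and \emph{kill} all lock terms of layer \(n\) that no block spells.
  \end{enumerate}
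  A term is \emph{dead} if it has a killed subterm, or is neither \(c\) nor a member of a layer.
  The dead terms form a c.e.\ set that contains \(0\) and is closed under superterms.
  Identifying them gives a congruence on ground terms; let \(W\) be the quotient.
  Every \(D_n\) contains a term that is not dead: start from \(c\), and pass from \(d\) to \(d[\kappa]\), or to any \(d[u]\) with \(|u|=m\) if no key is chosen.

  Suppose that an expansion \(W'\) of \(W\) is an initial model of \(\Gamma\).
  By Fact~\ref{fact:initial}, each new operation \(\sigma\) is induced by a total program, which on input \(t_1,\dots,t_r\) searches for a \(\Sigma\)-term \(t\) and a proof of \(\sigma(t_1,\dots,t_r)=t\) from \(\Gamma\).
  This gives a candidate, say the \(n\)th, for which we eventually act.
  In case~(1), the finite test provides a model of \(\Gamma\) that falsifies an equation \(p(d)=0\) true in \(W\).
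  This contradicts initiality.

  In case~(2), choose \(d\in D_n\) that is not dead.
  The atom \(\alpha_0=(p(d)\approx0)\) is derivable, but false in \(W'\) when \(\approx\) is read as equality.
  If a derivable atom \(\alpha_i\) is false in \(W'\), then so is \(\alpha_i^*\), since their arguments have the same values in \(W\).
  Suppose that all exits of \(\iota(\alpha_i^*)\) are dead.
  Then every result replaced by \(0\) in that instance is dead, so evaluation in \(F\) agrees with evaluation in \(W'\).
  As \(W'\) satisfies \(\Gamma\), some premise \(\alpha_{i+1}\) of the instance is false in \(W'\).
  It occurs earlier than \(\alpha_i\), and~\eqref{eq:key} gives \(|\cov(\alpha_{i+1})|\le|\cov(\alpha_i)|+k\).

  The process therefore ends at some \(\alpha_q\) for which \(\iota(\alpha_q^*)\) has an exit that is not dead.
  That exit is spelled by the whole key, so \(|\cov(\alpha_q)|\ge m-k\) by~\eqref{eq:key}.
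  The numbers \(|\cov(\alpha_i)|\) start at \(0\) and rise by at most \(k\) at a time, so they take at least \(m/k\) distinct values.
  But each \(\cov(\alpha_i)\) is a disjoint union of at most \(k\) blocks, so its size has at most \((h+1)^k\) possible values.
  This contradicts the choice of \(h\).
\end{proof}

\section{Related work}
\label{sec:related}

The problem of hidden sorts goes back to Bergstra and Tucker~\cite{BergstraT87}, who showed that hidden operations suffice for computable algebras and that hidden sorts suffice for semicomputable ones.
The use of Diophantine definitions to obtain finitely many axioms also comes from their work.
Kasymov~\cite{Kasymov87} and Khoussainov~\cite{Khoussainov98} constructed semicomputable algebras none of whose expansions has a finite equational presentation.
Semigroups, groups and associative algebras with this property followed in~\cite{HirschfeldtK12,KhoussainovM14}.
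Theorem~\ref{thm:main} applies to all these examples.
We know of no earlier result that gives finite initial specifications without hidden sorts for all semicomputable data types.

Kleene~\cite{Kleene52} and Craig and Vaught~\cite{CraigV58} obtained finite axiomatizations by adding predicates for arithmetic and satisfaction, and the axioms in Section~\ref{sec:initiality} follow that pattern.
Their predicates need not be c.e.\ on a given algebra, so the expanded model need not be initial.
Theorem~\ref{thm:chain} and Proposition~\ref{prop:definable} remove this difficulty.
Makowsky~\cite{Makowsky87} showed that a first-order theory is equivalent to a \(\forall\exists\) Horn theory if it retains initial models under all consistent additions of constants and atomic facts.
We require an initial model only of the specification itself.
In that setting, Theorems~\ref{thm:main} and~\ref{thm:horn} show that first-order sentences specify more data types without hidden sorts than Horn clauses do.

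Myasnikov and Osin~\cite{MyasnikovO11} constructed infinite, finitely generated c.e.\ groups that satisfy the conclusion of Lemma~\ref{lem:basic}(\ref{b:dark}); see also~\cite{AndrewsH24}.
Theorem~\ref{thm:chain} shows that the stronger chain condition does force finiteness.
A different restriction on finitely generated c.e.\ algebras, concerning hyperimmune transversals, is due to Kasymov and Khoussainov and is developed in~\cite{DelleRoseSS23}.

Several classical ideas enter the proofs.
Chain conditions and connected components are used as in algebraic and stable groups~\cite{Poizat01}.
The second step of Proposition~\ref{prop:semigroup} adapts the Hopkins--Levitzki argument that nil ideals are nilpotent under a minimum condition, and the Ramsey factorization is standard for finite semigroups.
In Section~\ref{sec:horn}, collapsing a c.e.\ set of terms to a point follows~\cite{Kasymov87,Khoussainov98}, and the difficulty of evaluating a binary tree with few registers goes back to Paterson and Hewitt~\cite{PatersonH70}.

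\section{Conclusions and further work}
\label{sec:conclusions}

With first-order axioms, semicomputability is the only condition that a data type must meet to have a finite initial specification on its own carriers.
One hidden relation and one \(\forall\exists\) sentence are enough.
For the Kripke structures covered by Theorem~\ref{thm:kripke}, this eliminates the hidden rigid sorts of any finite hybrid-dynamic Horn program, at the unavoidable cost of leaving the Horn fragment in some cases.

We leave three questions open.
The first is whether universal sentences that are not Horn, with hidden operations and relations, can replace the \(\forall\exists\) sentence.
The second is whether the arity of the hidden relation can be bounded; in particular, whether one hidden binary modality suffices for algebras of worlds.
The third is which Kripke structures can be specified without hidden sorts when some sorts are flexible, or when flexible operations are needed to generate the data.

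\end{document}
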